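# Rigidity of Selective Spectral Alignment in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström's buffered energies measure how gates, backward sensitivities and average gradient outer products (AGOPs) couple separated spectral blocks of a weight covariance. He obtains decay under an error bound or a damping hypothesis, and asks for verifiable conditions under which damping occurs without collapse of the sensitivity. We determine when decay is possible from a random initialization, for bias-free ReLU networks of any finite depth and width.

We consider unregularized trajectories that converge at an integrable rate and satisfy a regularity condition on the gates. For almost every initialization, at each layer with irreducible limiting covariance, the buffered energies of a given type vanish in the limit either at all cutoffs inside the positive spectrum or at none. Beyond the input layer, the sensitivity and AGOP energies have positive limits unless the learned function is zero. At the input layer, AGOP alignment requires an isotropic AGOP, and sensitivity alignment requires the sensitivity to be proportional to the inverse covariance.

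The exceptional case occurs. At every width we construct a ReLU teacher with Gaussian inputs for which damping holds on an open set of initializations and the limiting sensitivity is positive definite.

## 1. Introduction

In many trained networks, the neural feature matrix $\mathrm{NFM}_\ell=W_\ell^\top W_\ell$ resembles a power of the layerwise AGOP $\mathcal S_\ell$ [14]. This relation can fail for nonlinear networks [2, 15], and Nyström [10] proposed to look instead for common invariant subspaces. He compares the covariance $P_\ell=W_\ell W_\ell^\top$ with the gates $D_\ell$ and with the backward sensitivity $Q_\ell$, where $\mathcal S_\ell=W_\ell^\top Q_\ell W_\ell$. If $u_1,u_2,\dots$ are the ordered eigenvectors of $P_\ell$, his buffered sensitivity energy is

$$
\mathcal G_{Q,\ell}^{(k,\beta)}=\sum_{i\le k,\ j>k+\beta}(u_i^\top Q_\ell u_j)^2 .
$$

There are analogous gate and feature energies $\mathcal G_{D,\ell}^{(k,\beta)}$ and $\mathcal G_{\mathcal S,\ell}^{(k,\beta)}$. *Selective alignment* means that one such energy tends to zero. With a wide buffer $\beta$, this may involve a single matrix entry.

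The Lyapunov theorems of [10] give exponential decay of selected energies under additional hypotheses. These are verified there for a linear network with zero target, in which $Q_\ell\to0$. The main problem left open in [10, Section 11] is to find verifiable conditions for damping with a non-collapsing sensitivity. We show that such conditions must be very restrictive, and we identify them.

Our starting point is the rescaling symmetry of ReLU networks. Multiplying the rows $w_a$ of $W_\ell$ by $\sqrt{\tau_a}$, and compensating in the next layer, fixes $\mathcal S_\ell$ and replaces the NFM by

$$
M(\tau)=\sum_a\tau_aw_aw_a^\top. \tag{1.1}
$$

If $P_\ell$ is irreducible, analytic continuation in $\tau$ permutes the eigenvectors of $M(\tau)$ in the row space in every possible way. Hence, if one mixing coefficient vanishes for a set of rescalings of positive measure, all of them vanish for all rescalings.

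Training does not commute with rescaling, so a second argument is needed to reach trained networks. We prove that almost no trajectory converges at an integrable rate to a set that is null on every rescaling orbit. The minimizers need not be isolated or form a manifold.

Together these facts give a classification. Consider a regular trajectory, in the sense of Section 3.3, that learns a nonzero function. Suppose that the limiting $P_\ell$ is irreducible and that $k+\beta<\operatorname{rank}P_\ell$. For almost every initialization,

$$
\begin{aligned}
\mathcal G_{D,\ell}^{(k,\beta)}(t)\to0&\iff D_\ell(x)\in\{0,I\}\text{ for almost every input }x,\\
\mathcal G_{Q,\ell}^{(k,\beta)}(t)\to0&\iff \ell=0\text{ and }Q_0P_0=sI\text{ for some }s>0,\\
\mathcal G_{\mathcal S,\ell}^{(k,\beta)}(t)\to0&\iff \ell=0\text{ and }\mathcal S_0=s\Pi_V\text{ for some }s>0.
\end{aligned}\tag{1.2}
$$

The right-hand sides are evaluated at the limit, and $\Pi_V$ projects onto the row space of $W_0$. None of them depends on the cutoff, so buffering does not make exact alignment easier to attain. Moreover, feature alignment occurs only when the AGOP prefers no direction in the row space, and sensitivity alignment only when $Q_0$ orders the eigenvectors oppositely to $P_0$.

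### 1.1. Our principal contributions

1. We prove an all-or-nothing theorem for the mixing coefficients of (1.1), in Theorem 4.1.
2. We establish (1.2) for gradient flow and gradient descent, with no condition on the width or the initialization scale (Theorem 6.1). For interpolation of almost every label vector, irreducibility is automatic and neither input-layer exception occurs (Corollary 6.1).
3. For realizable population problems, we show that the error bound and the damping inequality of [10] are equivalent. Near a nondegenerate teacher with irreducible covariance, we give a necessary and sufficient condition for them to hold on an open set (Theorem 7.1).
4. We construct teachers of every width $m\ge2$ that satisfy this condition (Theorem 8.1). For other teachers we bound the limiting commutator from below in terms of the anisotropy of the AGOP (Proposition 8.1).

### 1.2. Organization of the paper

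Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 contain the algebraic and dynamical arguments, which are combined in Section 6. Section 7 treats the Lyapunov hypotheses, Section 8 gives the examples, and Section 9 describes what remains open.

## 2. Relation to existing work

The Neural Feature Ansatz is due to Radhakrishnan, Beaglehole, Pandit and Belkin [14]. Tansley, Massart and Cartis [15] prove it for deep linear networks under balanced initialization, and asymptotically under weight decay. They also give a ReLU counterexample to the power law, in which the two matrices still commute. Boix-Adsera, Mallinar, Simon and Belkin [2] construct a distribution on which regularized quadratic networks violate the ansatz. These counterexamples concern particular targets.

The closest work is [10], whose energies and Lyapunov hypotheses we use. Its Section 9.1.3 computes the effect of rescaling on a two-neuron commutator, and that calculation suggested our approach. Its Section 8.1 observes that the error bound holds near a regular minimizing component on which the selected block vanishes identically. It does not determine whether such components exist for nonlinear networks, and its evidence for persistent defects under random initialization is numerical.

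The conservation laws associated with rescaling are proved in [5], and their effect on neuron specialization is studied in [16]. A stochastic mechanism favoring commutation, for a different pair of operators, is proposed in [17].

Generic simplicity of spectra, and generic properties of individual eigenvectors, are known for weighted graph Laplacians [12, 13]. Alon [1] derives genericity results on metric graphs from irreducibility of the secular variety. We need to control pairs of eigenvectors, and for this we use monodromy in the classical manner of Harris [8].

Our dynamical estimate is of Lyapunov–Perron type. It is related to Falconer's study of limit maps [7] and to the avoidance of non-isolated saddles [11]. The nonsingularity of gradient descent for almost every step size is known [4, 9]; we include the short argument in the form we need. The use of Sard's theorem for generic labels follows Cooper [3].

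## 3. Preliminaries

### 3.1. Networks and localized energies

Let $W=(W_0,\dots,W_{L-1})\in\mathbb R^n$, where $W_\ell\in\mathbb R^{m_{\ell+1}\times m_\ell}$, $m_0=d$, $m_L=1$ and $L\ge2$. Starting from $x_0=x$ and $\delta_{L-1}=1$, put

$$
z_\ell=W_\ell x_\ell,\qquad x_{\ell+1}=D_\ell z_\ell,\qquad F=z_{L-1},\qquad \delta_\ell=D_\ell W_{\ell+1}^\top\delta_{\ell+1}. \tag{3.1}
$$

The ReLU gates are $D_\ell=\operatorname{diag}(\mathbf 1_{\{z_\ell>0\}})$ for $0\le\ell\le L-2$. Energies are considered only for these $\ell$. Given an input law $\mu$ and a target $f_*$, set

$$
Q_\ell=\mathbb E_\mu[\delta_\ell\delta_\ell^\top],\qquad \mathcal S_\ell=W_\ell^\top Q_\ell W_\ell,\qquad \mathcal R=\tfrac12\mathbb E_\mu(F-f_*)^2 .
$$

We write $J=(\delta_\ell x_\ell^\top)_\ell\in\mathbb R^n$ and $\nabla\mathcal R=\mathbb E_\mu[(F-f_*)J]$. Since $F=\delta_\ell^\top W_\ell x_\ell$,

$$
F\ne0\text{ in }L^2(\mu)\quad\Longrightarrow\quad\mathcal S_\ell\neq0\text{ for every }\ell. \tag{3.2}
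$$

Let $r_\ell=\operatorname{rank}W_\ell$, and let $u_i$ be orthonormal eigenvectors of $P_\ell$ with decreasing eigenvalues $\lambda_i$. Suppose that $1\le k\le k+\beta<m_{\ell+1}$ and that there are spectral gaps after the indices $k$ and $k+\beta$. Besides $\mathcal G_{Q,\ell}^{(k,\beta)}$, the energies of [10, Section 5] are

$$
\mathcal G_{D,\ell}^{(k,\beta)}=\sum_{i\le k,\ j>k+\beta}\mathbb E_\mu(u_i^\top D_\ell u_j)^2,\qquad
\mathcal G_{\mathcal S,\ell}^{(k,\beta)}=\sum_{i\le k,\ j>k+\beta}\lambda_i\lambda_j(u_i^\top Q_\ell u_j)^2 .
$$

The latter is the squared norm of the corresponding block of $\mathcal S_\ell$ in the eigenbasis of $\mathrm{NFM}_\ell$.

A family of vectors is *connected* if the graph joining its non-orthogonal pairs is connected. We call $W_\ell$ connected if its rows are, that is, if $P_\ell$ is irreducible. We call $\mathcal S_\ell$ *isotropic* if it is a positive multiple of the orthogonal projector onto the row space of $W_\ell$.

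### 3.2. Rescaling and gate models

Let $\mathbb G$ be the group of tuples $h=(H_0,\dots,H_{L-2})$ of positive diagonal matrices. It acts linearly by

$$
(h\cdot W)_\ell=H_\ell W_\ell H_{\ell-1}^{-1},\qquad H_{-1}=I,\quad H_{L-1}=1 .
$$

The action fixes $F$ and the gates, and sends

$$
Q_\ell\mapsto H_\ell^{-1}Q_\ell H_\ell^{-1},\qquad \mathcal S_\ell\mapsto H_{\ell-1}^{-1}\mathcal S_\ell H_{\ell-1}^{-1}. \tag{3.3}
$$

A Borel set $\mathcal B\subset\mathbb R^n$ is *negligible on orbits* if $\{h:h\cdot W\in\mathcal B\}$ is Lebesgue null for every $W$.

We treat two settings. Each has finitely many *gate models*. A model consists of a rule for the gates in (3.1), an open $\mathbb G$-invariant domain $\Omega$ of full measure, and a set $Z\subset\Omega$ of admissible limits.

**(E) Empirical risk.** The law $\mu$ is uniform on $N$ distinct points. There is one model for each assignment of gates to these points, with the gates held fixed as $W$ varies. Here $\Omega=\mathbb R^n$, and $Z$ is the set of critical points of the resulting polynomial $\mathcal R$.

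**(P) Population risk.** The target is realized by a network of the given architecture, and

$$
\mathbb E_\mu\big[(1+|x|^2)\mathbf 1_{\{|e\cdot x|\le\varepsilon|x|\}}\big]\le C\varepsilon\qquad\text{for all }|e|=1,\ \varepsilon>0. \tag{3.4}
$$

Every nondegenerate centered Gaussian satisfies (3.4). There is one model, which uses the ReLU gates. Its domain $\Omega$ consists of those $W$ for which no row of any product

$$
W_\ell E_{\ell-1}W_{\ell-1}\cdots E_0W_0,\qquad 0\le\ell\le L-2, \tag{3.5}
$$

vanishes, where the $E_j$ range over nonzero diagonal $0$–$1$ matrices. For one hidden layer, this says only that $W_0$ has no zero row. We put $Z=\{p\in\Omega:\mathcal R(p)=0\}$.

**Lemma 3.1.** *In every gate model, $\nabla\mathcal R$ and $Q_\ell$ are locally Lipschitz on $\Omega$, and $W\mapsto D_\ell$ is continuous into $L^2(\mu)$. For $p\in Z$ and small $\xi$,*

$$
\nabla\mathcal R(p+\xi)=K(p,\xi)\xi, \tag{3.6}
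$$

*where $K$ is Lipschitz near each point of $Z\times\{0\}$ and $A_p:=K(p,0)$ is symmetric. The sets $Z_\nu=\{p\in Z:\operatorname{rank}A_p=\nu\}$ are $\mathbb G$-invariant.*

*Proof.* In (E), the regularity is clear, and we take $K(p,\xi)=\int_0^1\nabla^2\mathcal R(p+\theta\xi)\,d\theta$.

In (P), let $W,W'$ lie in a small ball in $\Omega$. Suppose that their gates differ at $x$, and let $\ell$ be the first layer at which they do. The earlier gates agree. They are also nonzero, since otherwise $z_\ell=0$ for both networks. Thus, for some row $g$ of (3.5), exactly one of $g(W)x$ and $g(W')x$ is positive. It follows that $|g(W)x|\le C|W-W'||x|$, while $|g(W)|\ge c>0$. By (3.4), these $x$ have $(1+|x|^2)\,d\mu$-measure at most $C|W-W'|$.

For fixed gates, $\delta_\ell$, $F/|x|$ and $J/|x|$ are bounded and Lipschitz on the ball, uniformly in $x$. This proves the first assertion. It also shows that

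$$
\Gamma(W,W')=\mathbb E_\mu[J(x,W)J(x,W')^\top]
$$

is Lipschitz in both arguments on the ball.

The same argument shows that the gates at $x$ are locally constant in $W$, unless $x$ lies on one of the $\mu$-null hyperplanes $g(W)x=0$. By Fubini's theorem, for almost every $x$,

$$
F(x,p+\xi)-F(x,p)=\int_0^1J(x,p+\theta\xi)\cdot\xi\,d\theta .
$$

Since $F(\cdot,p)=f_*$, we obtain (3.6) with $K(p,\xi)=\int_0^1\Gamma(p+\xi,p+\theta\xi)\,d\theta$. In particular, $A_p=\mathbb E_\mu[JJ^\top]$.

In both settings, $Z$ is invariant and $A_{h\cdot p}=h^{-\top}A_ph^{-1}$, where $h$ is regarded as a linear map. ∎

### 3.3. Regular trajectories

We consider the gradient flow $\dot W=-\nabla\mathcal R(W)$ and gradient descent $W(t+1)=W(t)-\eta\nabla\mathcal R(W(t))$. In discrete time, time integrals denote sums.

A trajectory is *regular* if it eventually follows one gate model, converges to a point $p$ in the set $Z$ of that model, and satisfies

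$$
\int_0^\infty|W(t)-p|\,dt<\infty. \tag{3.7}
$$

Operators at $p$ are computed in that model. For the flow only, we also restrict the transient. In (P), the trajectory must stay in $\Omega$. In (E), it must have finitely many switching times, at each of which some preactivation vanishes with nonzero right derivative.

*Remark 3.1.* Along the flow, $\int_t^{t+1}|\dot W|\le(\mathcal R(W(t))-\mathcal R(W(t+1)))^{1/2}$. Convergence and (3.7) therefore follow from the Polyak–Łojasiewicz (PL) inequality assumed in both Lyapunov theorems of [10]. In (E), eventual constancy of the gates is equivalent to their convergence in $L^2(\mu)$, which is the stabilization hypothesis of [10, Theorem 7.1].

## 4. Spectral rigidity along rescaling orbits

### 4.1. Monodromy of the covariance spectrum

Let $w_1,\dots,w_m$ be a connected family spanning $\mathbb R^r$, and define $M(\tau)$ by (1.1) for $\tau\in\mathbb C^m$. Let $U$ be the Zariski open set on which $M(\tau)$ has distinct eigenvalues. For $\tau\in U$, the spectral projector $E_\lambda(\tau)$ of an eigenvalue $\lambda$ is locally holomorphic.

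**Lemma 4.1.** *The set $U$ is nonempty, and continuation along loops in $U$ induces every permutation of the $r$ eigenvalues.*

*Proof.* Suppose that some of the vectors span a proper nonzero subspace. By connectedness, another vector is neither in this subspace nor orthogonal to it. After renumbering, we may thus assume that $w_{j+1}$ is neither in nor orthogonal to $V_j=\operatorname{span}(w_1,\dots,w_j)$, for $1\le j<r$. It suffices to use loops with $\tau_a=0$ for $a>r$, so let $m=r$.

We argue by induction, the case $r=1$ being trivial. For $\tau'$ outside a proper algebraic subset of $\mathbb C^{r-1}$, the matrix $M(\tau',0)$ has distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_{r-1}$ and the eigenvalue $\lambda_r=0$. Loops can be perturbed off a proper algebraic subset. By induction, loops in $\tau'$ therefore induce every permutation fixing $\lambda_r$. It remains to prove transitivity.

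Put $c_i=w_r^\top E_{\lambda_i}(\tau',0)w_r$. Then

$$
c_r=\operatorname{dist}(w_r,V_{r-1})^2>0,\qquad \sum_{i<r}c_i=|\Pi_{V_{r-1}}w_r|^2>0 .
$$

The functions $c_1,\dots,c_{r-1}$ are analytic continuations of one another, so none vanishes identically. Fix $\tau'$ at which all $c_i$ are nonzero. The rank-one determinant formula gives

$$
\det(\lambda-M(\tau',z))=\varphi(\lambda)-z\psi(\lambda),\qquad
\varphi=\prod_i(\lambda-\lambda_i),\quad \psi=\sum_ic_i\prod_{j\ne i}(\lambda-\lambda_j).
$$

Since $\psi(\lambda_i)\ne0$, these polynomials are coprime. Hence the covering

$$
\{(z,\lambda):(\tau',z)\in U,\ \varphi(\lambda)=z\psi(\lambda)\}
$$

is parametrized by $\lambda\mapsto(\varphi(\lambda)/\psi(\lambda),\lambda)$, with $\lambda$ in the complement of a finite subset of $\mathbb C$. It is connected, so loops in $z$ based at $0$ act transitively. ∎

**Theorem 4.1.** *For almost every $\tau\in(0,\infty)^m$, the spectrum of $M(\tau)$ is simple. Denote the unit eigenvectors by $v_i(\tau)$.*

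*(a) If $B(\tau)$ is a polynomial matrix and $[B,M]\not\equiv0$, then for almost every $\tau$ we have $v_i^\top Bv_j\ne0$ for all $i\ne j$.*

*(b) If $b(\tau)$ is a polynomial vector and $b\not\equiv0$, then for almost every $\tau$ we have $b\cdot v_i\neq0$ for all $i$.*

*Proof.* By Lemma 4.1, the discriminant is a nonzero polynomial and the complex manifold

$$
\widetilde U=\{(\tau,\lambda,\lambda'):\tau\in U,\ \lambda\ne\lambda'\text{ are eigenvalues of }M(\tau)\}
$$

is connected. The function $E_\lambda BE_{\lambda'}$ is holomorphic on $\widetilde U$. If the conclusion of (a) fails, one of its local branches vanishes on a real set of positive measure. That branch vanishes identically, and hence so does the function on $\widetilde U$. Then $B=\sum_\lambda E_\lambda BE_\lambda$ commutes with $M$ on $U$, a contradiction.

For (b), apply the same argument to $E_\lambda b$ on the covering by single eigenvalues, and sum over $\lambda$. ∎

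### 4.2. The three alignment levels

Fix a gate model. Call $W\in\Omega$ *typical* if the following hold at every layer for which $W_\ell$ is connected, $r=r_\ell\ge2$ and $\mathcal S_\ell\ne0$. We write $m=m_{\ell+1}$.

- **(T1)** The positive eigenvalues of $P_\ell$ are simple.
- **(T2)** $u_i^\top Du_j\ne0$ for all distinct $i,j\le r$ and all diagonal $0$–$1$ matrices $D\notin\{0,I\}$.
- **(T3)** Unless $\mathcal S_\ell$ is isotropic, $u_i^\top Q_\ell u_j\neq0$ for all distinct $i,j\le r$.
- **(T4)** Suppose that $r<m$, and that either $\operatorname{rank}\mathcal S_\ell=r$ or every row of $W_\ell$ is in the span of the others. Then $Q_\ell u_i\notin\operatorname{Ran}P_\ell$ for all $i\le r$.
- **(T5)** If $\ell\ge1$, then $\mathcal S_\ell$ is not isotropic.

**Proposition 4.1.** *The set of atypical points is negligible on orbits.*

*Proof.* The set is Borel, because $Q_\ell$ is continuous and the spectral projectors are continuous on sets of constant rank and simple positive spectrum. By Fubini's theorem, we may prove each property by varying one factor of $h$ while the others are fixed.

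For (T1)–(T4), vary $H=H_\ell$ and suppress $\ell$. Connectedness, the row space $V$, the matrix $\mathcal S$ and the hypotheses of (T4) do not depend on $H$. Put $T=H^2=\operatorname{diag}(\tau)$ and regard $M(\tau)=W^\top TW$ as an operator on $V$. Theorem 4.1 gives (T1).

For $i\le r$, the eigenvectors of $HPH$ are $u_i=\lambda_i^{-1/2}HWv_i$. With $Q_H=H^{-1}QH^{-1}$, we obtain

$$
u_i^\top Du_j=\frac{v_i^\top W^\top TDWv_j}{\sqrt{\lambda_i\lambda_j}},\qquad
u_i^\top Q_Hu_j=\frac{v_i^\top\mathcal Sv_j}{\sqrt{\lambda_i\lambda_j}}. \tag{4.1}
$$

For (T2), let $D=\operatorname{diag}(d_a)$. Then

$$
[W^\top TDW,M]=\sum_{a<b}\tau_a\tau_b(d_a-d_b)(w_a\cdot w_b)(w_aw_b^\top-w_bw_a^\top).
$$

If this vanishes identically, then $d_a=d_b$ whenever $w_a$ and $w_b$ are neither orthogonal nor parallel. If they are parallel, connectedness and $r\ge2$ provide a third row that is neither orthogonal nor parallel to them, so again $d_a=d_b$. Hence $D\in\{0,I\}$. Theorem 4.1(a) and (4.1) now give (T2).

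For (T3), suppose that $[\mathcal S,M]\equiv0$. Then $\mathcal S$ commutes with each $w_aw_a^\top$, so every row is an eigenvector of $\mathcal S$. Non-orthogonal rows have the same eigenvalue. By connectedness, $\mathcal S$ is isotropic. In every other case Theorem 4.1(a) applies.

For (T4), note that $\ker(HPH)=H^{-1}\ker W^\top$. For $\zeta\in\ker W^\top$,

$$
(H^{-1}\zeta)^\top Q_Hu_i=\lambda_i^{-1/2}\Big(\sum_a\frac{\zeta_a}{\tau_a}W^\top Qe_a\Big)\cdot v_i .
$$

After clearing denominators, Theorem 4.1(b) gives (T4) unless the sum vanishes identically for every $\zeta$. Suppose that it does. Then $W^\top Qe_a=0$ for every $a$ in the set $I$ of rows that lie in the span of the others. The set $I$ is nonempty and no row is zero, so

$$
\operatorname{rank}\mathcal S\le m-|I|<m-|I|+\dim\operatorname{span}\{w_a:a\in I\}=r .
$$

Since $\mathcal S\ne0$, we also have $|I|<m$. This contradicts both alternatives in the hypothesis of (T4).

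For (T5), vary $H=H_{\ell-1}$. Isotropy requires $\operatorname{rank}\mathcal S=r$, so write $\mathcal S=XX^\top$, where $X$ has $r$ columns and rows $X_b^\top$. By (3.3), isotropy after rescaling requires that

$$
X^\top H^{-2}X=\sum_bH_{bb}^{-2}X_bX_b^\top
$$

be scalar. This is a linear condition on $(H_{bb}^{-2})_b$. It is nontrivial, since some $X_bX_b^\top$ has rank one and $r\ge2$. ∎

**Corollary 4.1.** *Let $W$ be typical, $F\ne0$, $W_\ell$ connected and $1\le k\le k+\beta<r_\ell$. Each of the three energies vanishes at $W$ if and only if the corresponding right-hand side of (1.2) holds at $W$.*

*Proof.* The stated conditions clearly make the energies vanish. Conversely, each energy contains the term $(i,j)=(1,r_\ell)$. The gate assertion follows from (T2). The feature assertion follows from (3.2), (T3) and (T5).

If $\mathcal G_{Q,\ell}^{(k,\beta)}=0$, then in the same way $\ell=0$ and $\mathcal S_0=s\Pi_V$. Moreover, $Q_0u_1\in\operatorname{Ran}P_0$, so (T4) forces $r_0=m_1$. Thus $W_0^\top Q_0W_0=sW_0^\top P_0^{-1}W_0$, and full row rank gives $Q_0=sP_0^{-1}$. ∎

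## 5. Limits of training trajectories

Suppose that a Borel set $\mathcal B$ is given in each gate model. We say that *training avoids $\mathcal B$* if the regular trajectories whose limit lies in the set $\mathcal B$ of their final model start from a Lebesgue null set. Below, this is asserted for gradient flow, and for gradient descent with every step size outside a null set that does not depend on $\mathcal B$. We write $\mathcal H^j$ for Hausdorff measure.

**Proposition 5.1.** *The measure $\mathcal H^{n-\nu}$ is $\sigma$-finite on $Z_\nu$. If $\mathcal H^{n-\nu}(\mathcal B\cap Z_\nu)=0$ for every $\nu$ and every model, then training avoids $\mathcal B$.*

*Proof.* In discrete time, absorb $\eta$ into $K$. Fix a model and $p_0\in Z_\nu$, and let $\Lambda$ be a Lipschitz constant for $K$ near $(p_0,0)$. Let $\Pi_p$ be the orthogonal projector onto $\operatorname{Ran}A_p$. It is continuous on $Z_\nu$, since the rank is constant there. Put $\Pi=\Pi_{p_0}$ and $Z'=Z_\nu\cap B(p_0,\varepsilon)$. Choose $\varepsilon$ so small that

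$$
16\Lambda\varepsilon\le1,\qquad \|\Pi_p-\Pi\|\le\tfrac14\ \text{ on }Z',\qquad |A_{p_0}v|\ge6\Lambda\varepsilon|\Pi v|\ \text{ for all }v .
$$

*Step 1: the limits lie on a Lipschitz graph.* For $p,p'\in Z'$, equation (3.6) gives $K(p,p'-p)(p'-p)=0$. Hence $|A_{p_0}(p-p')|\le3\Lambda\varepsilon|p-p'|$, so $|\Pi(p-p')|\le\frac12|p-p'|$ and

$$
|p-p'|\le2|\Pi^\perp(p-p')|. \tag{5.1}
$$

Thus $\mathcal H^{n-\nu}(Z')<\infty$. Countably many such sets cover $Z_\nu$, which proves the first assertion.

*Step 2: the local basin is null.* Consider trajectories $p+\xi(t)$ of the model with

$$
p\in Z'\cap\mathcal B,\qquad \xi(t)\to0,\qquad \sup_t|\xi|\le\varepsilon,\qquad\int_0^\infty|\xi|\le\varepsilon .
$$

Let $X$ be the set of their initial points. Take two of them, $p+\xi$ and $p'+\xi'$, and put $\zeta=\xi-\xi'$ and $\omega=\sup_t|\zeta|$. Then $\dot\zeta$, or $\zeta(t+1)-\zeta(t)$, equals $-A_p\zeta-e$, where

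$$
e=\big(K(p,\xi)-K(p,0)\big)\zeta+\big(K(p,\xi)-K(p',\xi')\big)\xi' .
$$

Consequently,

$$
\int_0^\infty|e|\le2\Lambda\varepsilon(\omega+|p-p'|).
$$

Let $\Pi^s$ be the spectral projector of $A_p$ for $(0,\infty)$ in continuous time, and for $(0,2)$ in discrete time. The linear evolution is nonexpanding forward in time on $\operatorname{Ran}\Pi^s$. On the orthogonal complement, it is invertible and nonexpanding backward in time. Apply variation of constants from $0$ on the first space, and from $\infty$ on the second, using $\zeta\to0$. This gives

$$
|\Pi^s\zeta(t)|\le|\Pi^s\zeta(0)|+\int_0^\infty|e|,\qquad |(I-\Pi^s)\zeta(t)|\le\int_0^\infty|e| .
$$

Since $|\Pi^s\zeta(0)|\le|\Pi_p\zeta(0)|\le|\Pi\zeta(0)|+\omega/4$, we find

$$
\omega\le|\Pi\zeta(0)|+\tfrac12\omega+\tfrac14|p-p'| .
$$

Together with (5.1), this yields

$$
|p+\xi(0)-p'-\xi'(0)|\le3|\Pi^\perp(p-p')|+2|\Pi(\xi(0)-\xi'(0))| .
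$$

Therefore $X$ is a Lipschitz image of a subset of $\Pi^\perp(Z'\cap\mathcal B)\times\operatorname{Ran}\Pi$. By hypothesis, this product is null in $\mathbb R^n$, and so is $X$.

*Step 3: the transient.* Every regular trajectory with limit in $\mathcal B$ lies, at some integer time $T$, in one of countably many such sets $X$. It remains to show that the trajectories reaching a given null set at time $T$ start from a null set.

For the flow in (P), this holds because the backward flow in $\Omega$ is locally Lipschitz.

For the flow in (E), separate the switching times by rational times. Let $t_-<t_+$ be two of these enclosing one switch. To recover $W(t_-)$ from $W(t_+)$, follow one polynomial flow backward to a simple zero of a polynomial preactivation, and then follow a second polynomial flow. By the implicit function theorem, $W(t_-)$ is the image of $W(t_+)$ under one of a fixed countable family of smooth maps defined on open sets. The same then holds for $W(0)$ and $W(T)$. Such maps preserve null sets.

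For gradient descent, consider the locally Lipschitz map $G_\eta=\mathrm{id}-\eta\nabla\mathcal R$ of one model. Wherever $\nabla\mathcal R$ is differentiable, $\det DG_\eta$ vanishes for only finitely many $\eta$. By the theorems of Rademacher and Fubini, for almost every $\eta$ it is nonzero almost everywhere on $\Omega$. For a Borel null set $X'$, the area formula [6] gives $\int_{\Omega\cap G_\eta^{-1}(X')}|\det DG_\eta|=0$. Hence preimages of null sets are null. Off a null set, the actual update agrees at each point with one of finitely many maps $G_\eta$, so it has the same property. Iterating $T$ times completes the proof. ∎

**Lemma 5.1.** *Let a group $(0,\infty)^q$ act continuously and linearly on $\mathbb R^n$. Let $Y$ be an invariant Borel set on which $\mathcal H^j$ is $\sigma$-finite. If $\mathcal B$ is negligible on the orbits of this action, then $\mathcal H^j(\mathcal B\cap Y)=0$.*

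*Proof.* By Tonelli's theorem, $\{(h,p):p\in Y,\ h\cdot p\in\mathcal B\}$ has product measure zero. Thus $h^{-1}\cdot(\mathcal B\cap Y)$ is $\mathcal H^j$-null for some $h$. Linear isomorphisms preserve $\mathcal H^j$-null sets. ∎

**Theorem 5.1.** *If $\mathcal B$ is negligible on orbits in every gate model, then training avoids $\mathcal B$.*

*Proof.* Apply Lemma 5.1 with $Y=Z_\nu$ and $j=n-\nu$, and then Proposition 5.1. ∎

## 6. Persistence of the localized energies

**Theorem 6.1.** *Consider either setting, with gradient flow or with gradient descent at almost any step size. Outside a null set of initializations, every regular trajectory has the following property. Suppose that at its limit $F\neq0$ in $L^2(\mu)$, $W_\ell$ is connected, and $1\le k\le k+\beta<r_\ell$. Then the three localized energies converge and (1.2) holds. In particular, if $\ell\ge1$,*

$$
\lim_{t\to\infty}\mathcal G_{Q,\ell}^{(k,\beta)}(t)>0,\qquad \lim_{t\to\infty}\mathcal G_{\mathcal S,\ell}^{(k,\beta)}(t)>0 .
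$$

*Proof.* By Proposition 4.1 and Theorem 5.1, the limit $p$ is typical outside a null set of initializations. By (T1), both cutoff gaps are open at $p$, so the spectral projectors converge. By Lemma 3.1, the energies converge to their values at $p$. Now apply Corollary 4.1. ∎

*Remark 6.1.* The global feature commutator can be treated without connectedness. The matrix $[\mathcal S_\ell,M(\tau)]$ is linear in $\tau$, so it vanishes either identically or only on a null set. By Theorem 5.1, for almost every initialization, a regular trajectory satisfies $[\mathcal S_\ell,\mathrm{NFM}_\ell]\to0$ exactly when every nonzero row of the limiting $W_\ell$ is an eigenvector of the limiting AGOP.

For generic labels, the hypotheses on the limiting weights can be removed.

**Corollary 6.1.** *In (E), fix the inputs and widths $m_0,\dots,m_{L-1}\ge2$. For almost every label vector $y\in\mathbb R^N$, the following holds, with the same exceptions for step sizes and initializations as in Theorem 6.1. Along every regular trajectory with $\mathcal R\to0$, and at every layer, the limiting rank is $r_\ell=\min(m_\ell,m_{\ell+1})$ and*

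$$
\begin{aligned}
\lim_{t\to\infty}\mathcal G_{Q,\ell}^{(k,\beta)}(t)&>0\quad\text{whenever }k+\beta\le r_\ell,\ k+\beta<m_{\ell+1},\\
\lim_{t\to\infty}\mathcal G_{\mathcal S,\ell}^{(k,\beta)}(t)&>0\quad\text{whenever }k+\beta<r_\ell .
\end{aligned}
$$

At every other cutoff, a gap is closed or the energy vanishes for reasons of rank.

*Proof.* Fix a model. Let $\mathcal N$ consist of the points that are atypical, have a layer that is disconnected or has a vanishing maximal minor, or have isotropic $\mathcal S_0$.

This set is Lebesgue null. For the atypical points, use Lemma 5.1 with $Y=\mathbb R^n$. The conditions on the layers define proper algebraic subsets. Finally, $Q_0$ does not depend on $W_0$ when the gates are fixed. The action $W_0\mapsto W_0H^{-1}$ therefore sends $\mathcal S_0$ to $H^{-1}\mathcal S_0H^{-1}$, and the proof of (T5) and Lemma 5.1 apply to this action.

Let $\Phi:\mathbb R^n\to\mathbb R^N$ be the polynomial map of outputs. If $n<N$, its image is null and there is nothing to prove. Otherwise, by Sard's theorem, almost every $y$ is a nonzero regular value. On $\Phi^{-1}(y)$ we then have $A_p=N^{-1}D\Phi^\top D\Phi$, so $\Phi^{-1}(y)\subset Z_N$. The coarea formula [6] gives

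$$
\int_{\mathbb R^N}\mathcal H^{n-N}(\mathcal N\cap\Phi^{-1}(y))\,dy=\int_{\mathcal N}\sqrt{\det(D\Phi D\Phi^\top)}=0 .
$$

By Proposition 5.1, for almost every $y$, training avoids $\mathcal N\cap\Phi^{-1}(y)$. At a limit outside $\mathcal N$, (T3) gives the assertions for $k+\beta<r_\ell$. If $k+\beta=r_\ell<m_{\ell+1}$, every row is in the span of the others, and (T4) applies. ∎

*Remark 6.2.* In Corollary 6.1, the rate (3.7) is automatic for the flow, and for gradient descent when $\eta\|A_p\|<2$. Indeed, the residual solves a linear equation whose coefficient tends to the positive definite matrix $N^{-1}D\Phi D\Phi^\top$, so it decays exponentially.

## 7. The range of the Lyapunov principles

We now consider gradient flow in (P). Let $\Pi^{(j)}$ project onto the leading $j$ eigenvectors of $P_\ell$, and put

$$
B=\Pi^{(k)}Q_\ell\Pi^{(k+\beta),\perp},\qquad q=\|B\|_F^2=\mathcal G_{Q,\ell}^{(k,\beta)},\qquad \mathscr D=|\nabla\mathcal R|^2 .
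$$

Theorems 8.1 and 8.2 of [10] assume the PL inequality $\mathscr D\ge c\mathcal R$. They deduce exponential decay of $q$ from, respectively, the error bound

$$
q\le C\mathcal R \tag{7.1}
$$

and the damping inequality

$$
\|\Pi^{(k)}\dot Q_\ell\Pi^{(k+\beta),\perp}+\kappa B\|_F\le C\sqrt{\mathscr D},\qquad\kappa>0. \tag{7.2}
$$

The second result also uses boundedness of $Q_\ell$ and projector speeds of order $\sqrt{\mathscr D}$. We first observe that (7.2) covers no more trajectories than (7.1).

**Proposition 7.1.** *Suppose that a trajectory stays in a compact subset of $\Omega$, has open cutoff gaps and satisfies the PL inequality. Then, allowing $C$ to change, (7.1) is equivalent to (7.2) for any one $\kappa>0$.*

*Proof.* Lemma 3.1 gives $\|\dot Q_\ell\|_F\le C\sqrt{\mathscr D}$ almost everywhere. By the triangle inequality, (7.2) is equivalent to $q\le C\mathscr D$. The PL and Cauchy–Schwarz inequalities give $c\mathcal R\le\mathscr D\le2\mathcal R\,\mathbb E_\mu|J|^2$. ∎

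Call $p\in Z$ *nondegenerate* if $\ker A_p$ is the tangent space at $p$ of the orbit $\mathcal O=\mathbb G\cdot p$. This property is invariant under $\mathbb G$.

**Theorem 7.1.** *Let $f_*\ne0$ and let $p\in Z$ be nondegenerate. Suppose that at $p$ the matrix $W_\ell$ is connected and $1\le k\le k+\beta<r_\ell$. The following are equivalent.*

*(i) The initial points of trajectories in $\Omega$ that converge to a point of $\mathcal O$ with $q(t)\to0$ do not form a null set.*

*(ii) From a nonempty open set of initial points, the flow stays in $\Omega$, converges to a point of $\mathcal O$, and satisfies all the hypotheses of both Lyapunov theorems above.*

*(iii) $\ell=0$, and $Q_0P_0=sI$ at $p$ for some $s>0$.*

*In that case, $\|[Q_0,P_0]\|_F^2\le C\mathcal R$ along the trajectories from a suitable such open set.*

*Proof.* Fix any point of $\mathcal O$. Each $W$ in a small ball around it can be written as $p'+\xi$, with $p'\in\mathcal O$ nearby and $\xi\perp T_{p'}\mathcal O=\ker A_{p'}$. By (3.6), and since $F$ is locally Lipschitz into $L^2(\mu)$,

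$$
c|\xi|^2\le\mathscr D\le C\mathcal R\le C'|\xi|^2 \tag{7.3}
$$

on this ball. The PL inequality therefore holds there, and $-\frac{d}{dt}\sqrt{\mathcal R}\ge c'|\dot W|$. A trajectory starting close enough to the center is thus too short to leave the ball, and it converges exponentially to a point of $\mathcal O$. The same estimates show that every trajectory in $\Omega$ converging to a point of $\mathcal O$ is regular.

Assume (i). The entries of $P_\ell(h\cdot p)$ are rational in $h$, so the points of $\mathcal O$ at which $W_\ell$ is disconnected are negligible on orbits. By Theorems 5.1 and 6.1, $\ell=0$ and $Q_0P_0=sI$ at some point of $\mathcal O$. Rescaling conjugates $Q_0P_0$ by $H_0$, so (iii) follows.

Assume (iii). Then $Q_0=sP_0^{-1}$ on all of $\mathcal O$. By Theorem 4.1, we may center the ball at a point where $P_0$ has simple spectrum. After shrinking the ball, the projectors, $B$ and $[Q_0,P_0]$ are Lipschitz on it. The last two vanish on $\mathcal O$, so they are $O(|\xi|)$. Now (7.3) gives (7.1) and the final assertion, and Proposition 7.1 gives (7.2). The projector speeds are $O(|\dot W|)=O(\sqrt{\mathscr D})$, and $Q_0$ is bounded. This proves (ii).

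Finally, (ii) implies (i) by (7.1). ∎

## 8. Analytic examples

Let $L=2$ and $\mu=N(0,I_d)$, and consider

$$
F(x)=\sum_{a=1}^mc_a(w_a\cdot x)_+,\qquad f_*(x)=\sum_{a=1}^m\alpha_a(\omega_a\cdot x)_+ .
$$

Assume that $m\ge2$, that all $\alpha_a$ are nonzero, and that the unit vectors $\omega_a$ are connected and pairwise nonparallel. Let $\theta_{ab}$ be their angles, and let $\mathcal O$ be the orbit of the teacher $p=(\omega,\alpha)$.

### 8.1. Damping without collapse

The teacher is nondegenerate. Indeed, $(\dot w,\dot c)\in\ker A_p$ means that

$$
\sum_a\mathbf 1_{\{\omega_a\cdot x>0\}}(\dot c_a\omega_a+\alpha_a\dot w_a)\cdot x=0\qquad\text{almost everywhere}.
$$

Across $\omega_a^\perp$, away from the other hyperplanes, the gradient of this function jumps by $\dot c_a\omega_a+\alpha_a\dot w_a$. These vectors must therefore vanish, which describes exactly $T_p\mathcal O$.

At $p$ we have $(Q_0)_{ab}=\alpha_a\alpha_b(\pi-\theta_{ab})/2\pi$ and $(P_0)_{ab}=\cos\theta_{ab}$. Condition (iii) of Theorem 7.1 thus becomes

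$$
\alpha_a\sum_b\alpha_b(\pi-\theta_{ab})\cos\theta_{ba'}=2\pi s\,\mathbf 1_{\{a=a'\}}\qquad\text{for all }a,a', \tag{8.1}
$$

for some $s>0$. This is impossible when $m>d$, since $P_0$ is then singular. For every $2\le m\le d$ it has a solution.

**Theorem 8.1.** *Let $2\le m\le d$ and $g(\rho)=\frac14+\frac1{2\pi}\arcsin\rho$. The equation*

$$
\big(\tfrac12-g(\rho)\big)(1-\rho)=\big(\tfrac12+(m-1)g(\rho)\big)\big(1+(m-1)\rho\big) \tag{8.2}
$$

*has a unique root $\rho_m\in(-\frac1{m-1},0)$. Take $\alpha_a=1$ and $\omega_a\cdot\omega_b=\rho_m$ for $a\ne b$. There is a nonempty open set of initializations from which:*

1. *the PL inequality holds, and (7.1) and (7.2) hold at every cutoff;*
2. *the risk, $[Q_0,P_0]$ and $[\mathcal S_0,\mathrm{NFM}_0]$ tend to zero exponentially;*
3. *$Q_0$ tends to a positive definite matrix.*

*For almost every such initialization, every sensitivity energy is positive at $t=0$ and every gate energy has a positive limit.*

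*Proof.* On $[-\frac1{m-1},0]$, the left side of (8.2) is positive and decreasing, and the right side is increasing. The right side vanishes at the left endpoint. At $\rho=0$, the two sides equal $\frac14$ and $\frac{m+1}4$. This gives the unique root.

At the teacher, with $g=g(\rho_m)$,

$$
P_0=(1-\rho_m)I+\rho_m\mathbf 1\mathbf 1^\top,\qquad Q_0=(\tfrac12-g)I+g\mathbf 1\mathbf 1^\top .
$$

The first matrix is positive definite with no zero entry, so the vectors $\omega_a$ exist, are independent and are connected. The two sides of (8.2) are the eigenvalues of $Q_0P_0$ on $\mathbf 1^\perp$ and on $\mathbf 1$. Thus $Q_0P_0=sI$ with $s>0$.

The open set constructed in the proof of Theorem 7.1 serves all cutoffs. Assertions 1–3 follow, using $[\mathcal S_0,\mathrm{NFM}_0]=W_0^\top[Q_0,P_0]W_0$. Two gates disagree with positive probability, so Theorem 6.1 gives the assertion about the gate energies.

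Finally, almost every initial point is typical by Lemma 5.1, and has $F\ne0$ and $W_0$ connected of rank $m$. By Corollary 4.1, a vanishing sensitivity energy there forces $Q_0$ to be proportional to $P_0^{-1}$. Then $c_1^2(P_0^{-1})_{22}=c_2^2(P_0^{-1})_{11}$, which holds only on a null set. ∎

For $m=2$, equation (8.2) reads $\cos\theta=-(\pi-\theta)/\pi$. The two teacher neurons then meet at an angle of about $112^\circ$.

### 8.2. An explicit lower bound

Return to a general teacher, with AGOP $\mathcal S$ and $V=\operatorname{span}\{\omega_a\}$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\sum_a\omega_a\omega_a^\top$ on $V$. Let $\gamma>0$ be the second smallest eigenvalue of the graph Laplacian with edge weights $\cos^2\theta_{ab}$.

The quantities $\Delta_a=|w_a|^2-c_a^2$ are conserved [5], and $c_a|w_a|=\alpha_a$ on $\mathcal O$. If the flow converges to a point of $\mathcal O$, it follows that

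$$
|w_a|^2\to\tau_a:=\tfrac12\Big(\Delta_a+\sqrt{\Delta_a^2+4\alpha_a^2}\Big),\qquad
[\mathcal S_0,\mathrm{NFM}_0]\to C_\infty:=\sum_a\tau_a[\mathcal S,\omega_a\omega_a^\top].
$$

By the proof of Theorem 7.1, this convergence is certain when the initial law is supported close enough to a point of $\mathcal O$.

**Proposition 8.1.** *If the neurons $(w_a(0),c_a(0))$ are independent and have finite fourth moments, then*

$$
\mathbb E\|C_\infty\|_F^2\ \ge\ \frac{2\lambda_-\gamma}{\gamma+2\lambda_+}\,\Big(\min_a\operatorname{Var}\tau_a\Big)\,\min_{s\in\mathbb R}\|\mathcal S-s\Pi_V\|_F^2 .
$$

*Proof.* Write $\mathcal S\omega_a=s_a\omega_a+\varepsilon_a$ with $\varepsilon_a\perp\omega_a$. Then $\|[\mathcal S,\omega_a\omega_a^\top]\|_F^2=2|\varepsilon_a|^2$, and independence gives

$$
\mathbb E\|C_\infty\|_F^2\ge2\sum_a\operatorname{Var}(\tau_a)|\varepsilon_a|^2 .
$$

By symmetry of $\mathcal S$, we have $(s_b-s_a)\cos\theta_{ab}=\omega_b\cdot\varepsilon_a-\omega_a\cdot\varepsilon_b$. If $\bar s$ is the mean of the $s_a$, then

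$$
\gamma\sum_a(s_a-\bar s)^2\le\sum_{a<b}(s_a-s_b)^2\cos^2\theta_{ab}\le2\sum_{a,b}(\omega_b\cdot\varepsilon_a)^2\le2\lambda_+\sum_a|\varepsilon_a|^2 .
$$

Since $\operatorname{Ran}\mathcal S\subset V$, it follows that

$$
\lambda_-\|\mathcal S-\bar s\Pi_V\|_F^2\le\sum_a|(\mathcal S-\bar s)\omega_a|^2\le\Big(1+\frac{2\lambda_+}\gamma\Big)\sum_a|\varepsilon_a|^2 .
$$

Combining the first and last inequalities proves the claim. ∎

## 9. Concluding remarks

For regular trajectories and connected layers, no choice of hypotheses can extend the Lyapunov theory of [10] to a set of initializations of positive measure beyond the cases in (1.2). For the sensitivity energy, the one remaining case is $Q_0=sP_0^{-1}$ at the input layer, and Theorem 8.1 realizes it without collapse. This is consistent with the positive results of [14, 15], since balanced initializations form a null set and weight decay breaks the rescaling symmetry.

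We have not proved global convergence of training. Trajectories that violate (3.7), slide along a ReLU kink or switch empirical gates infinitely often are not covered. Outside the setting of Proposition 8.1, our lower bounds give positive limits without a bound uniform in the width, so they leave room for approximate alignment.

## References

1. L. Alon, *Generic Laplace eigenfunctions on metric graphs*, arXiv:2203.16111.
2. E. Boix-Adsera, N. Mallinar, J. B. Simon and M. Belkin, *The Features at Convergence Theorem: a first-principles alternative to the Neural Feature Ansatz for how networks learn representations*, arXiv:2507.05644.
3. Y. Cooper, *Global minima of overparameterized neural networks*, SIAM J. Math. Data Sci. 3 (2021).
4. A. Crăciun and D. Ghoshdastidar, *Non-singularity of the gradient descent map for neural networks with piecewise analytic activations*, arXiv:2510.24466.
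5. S. S. Du, W. Hu and J. D. Lee, *Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced*, NeurIPS 2018.
6. L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992, Chapter 3.
7. K. J. Falconer, *Differentiation of the limit mapping in a dynamical system*, J. London Math. Soc. 27 (1983).
8. J. Harris, *Galois groups of enumerative problems*, Duke Math. J. 46 (1979).
9. A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804.
10. K. Nyström, *A commutator framework for selective spectral alignment in deep neural networks*, arXiv:2608.22910.
11. I. Panageas and G. Piliouras, *Gradient descent only converges to minimizers: non-isolated critical points and invariant regions*, arXiv:1605.00405.
12. S. Pineda Montoya, E. Gallego González, J. Porras Barrera and J. H. Rúa Muñoz, *Laplacian eigenvectors of generically weighted graphs have pairwise distinct coordinates*, arXiv:2611.21979.
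13. C. Poignard, T. Pereira and J. P. Pade, *Spectra of Laplacian matrices of weighted graphs: structural genericity properties*, arXiv:1704.01677.
14. A. Radhakrishnan, D. Beaglehole, P. Pandit and M. Belkin, *Mechanism for feature learning in neural networks and backpropagation-free machine learning models*, Science 383 (2024).
15. E. Tansley, E. Massart and C. Cartis, *On the Neural Feature Ansatz for deep neural networks*, arXiv:2510.15563.
16. T. Wang, *Hidden gauge controls feature specialization in ReLU networks*, arXiv:2608.06766.
17. Y. Zhang, W. Wu, L. Du and Z. Miao, *A function-space approach to the statistical mechanics of learning dynamics*, arXiv:2609.09589.
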